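\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\KL}{D_{KL}}
\begin{document}
\title{Matching Bounds on the Capacity of Joint Time and Concentration Modulation for Molecular Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint time and concentration (JTAC) modulation, a transmitter selects a concentration and one of $m$ release times, and a receiver counts the arriving molecules in $n$ sub-intervals. The known lower and upper bounds on the capacity of the Poisson model of this channel can be arbitrarily far apart. We derive two pairs of matching bounds. The first pair gives the capacity in closed form to within an absolute constant, for every $m$ and all peak and average constraints. It assumes that there are no noise molecules, that $n\ge2$, that a sub-interval is no longer than the release window, and that the L\'evy parameter $c$ is at most the symbol period. When the release times are finely spaced and the sub-intervals are long compared with $c$, it shows that the pre-log of the capacity passes through the values $1$, $9/10$ and $1/2$. The second pair gives the capacity with vanishing error as the peak concentration $M$ grows, uniformly in $m$ and $n$. Here $c$, the symbol period, the release window and the average-to-peak ratio are fixed, a sub-interval is shorter than the guard interval, and the total noise is $O(M)$. In this limit, release times spaced $c/\sqrt M$ apart lose at most $0.046$ nats against arbitrarily fine timing.
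\end{abstract}

\section{Introduction}
In diffusion based molecular communication, a message can be carried by the number of released molecules or by the moment of their release. The capacities of the resulting channels are mostly unknown \cite{gohari}.

Concentration based modulation leads to Poisson channels \cite{aminian}. For the memoryless scalar Poisson channel, Lapidoth and Moser \cite{lm} found the high-intensity capacity under peak and average constraints. Fan et al.\ \cite{fan} recently gave a complete expansion under a peak constraint. For timing based modulation with L\'evy delays, Farsad et al.\ \cite{farsad} considered the simultaneous release of many molecules. Their lower bounds grow polylogarithmically in the number of molecules, and their upper bound grows linearly.

Mirkarimi, Mirmohseni and Nasiri-Kenari \cite{jtac} combined the two methods in JTAC modulation; a related hybrid scheme appears in \cite{gursoy}. They proposed three lower bounds on the capacity, each based on at most three molecule counts, and an upper bound of order $M\log M$. They also observed numerically that the capacity saturates as release times are added. We know of no later improvement of these bounds. The closest general result is the theorem of Clarke and Barron \cite{cb}, extended to average constraints by Yang and Combes \cite{yc}. It gives the asymptotic capacity of a fixed smooth family with a continuous parameter. It does not cover a grid of release times whose spacing is comparable to the estimation error, and it is not uniform in the channel parameters.

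In this paper we bound the JTAC capacity $C$ from both sides, as follows.

1) Without noise molecules, and under the conditions \eqref{condA} on the time scales, we give a closed form $R$ such that $|C-R|$ is at most an absolute constant (Theorems \ref{th1} and \ref{th3}). This holds for any number of molecules and any number of release times.

2) At high concentration, under the conditions \eqref{condB}, we find $C$ up to $o(1)$, uniformly in $m$, $n$ and the noise level (Theorems \ref{th2} and \ref{th4}). The formula covers the transition at $m\asymp\sqrt M$. Formulas of the types in \cite{lm} and \cite{yc} are its two extreme cases.

3) From these results we obtain a range of concentrations with pre-log $9/10$, caused by the heavy tail of the delay, and we locate the saturation point in $m$ at high concentration (Corollaries \ref{cor1} and \ref{cor2}).

Several of our tools are classical. The link between mutual information and Hellinger packings is developed in \cite{ho}. Lemma \ref{lemS} uses Shtarkov's sum \cite{shtarkov}. Appendix A follows the likelihood ratio method of \cite{ih}. Adding boundary mass to a Jeffreys mixture is an idea of \cite{xb}, and the function $\Phi$ below comes from the modulo-lattice Gaussian channel \cite{forney}.

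Section \ref{sec:model} recalls the model. Sections \ref{sec:lower} and \ref{sec:upper} contain the lower and the upper bounds. Section \ref{sec:cases} evaluates them and compares them with \cite{jtac}, and Section \ref{sec:concl} concludes.

\textbf{Notation}: Logarithms are natural, $z^+=\max\{z,0\}$, $H$ is discrete entropy, and $\xi$ is a standard Gaussian variable. We write $A\lesssim B$ for $A\le O(B)$. Hidden constants are absolute, except in the high-concentration results. For a finite measure $Q$ of mass $|Q|$, we put $\KL(W\|Q)=\sum_yW(y)\log\frac{W(y)}{Q(y)}$.

\section{System Model}\label{sec:model}
We use the memoryless Poisson model of \cite{jtac}, with symbol period $T_s$.

Transmitter: The release time $T_x$ is one of the points $t_j=j\sigma_x$, $0\le j\le m-1$, where $m\ge2$. The release window has length $\tau_x=(m-1)\sigma_x\le T_s$. The concentration $X$ satisfies
\begin{equation}\label{constr}
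0\le X\le M,\qquad \E X\le E_m .
\end{equation}
We put $\cE=\min\{E_m,M\}>0$.

Receiver: The delay of a molecule has the L\'evy density and distribution function
\[
f(u)=\sqrt{\frac{c}{2\pi u^3}}\,e^{-c/(2u)},\qquad F(u)=\erfc\sqrt{\frac c{2u}}\qquad(u>0).
\]
Both vanish for $u\le0$. The symbol period consists of $n$ sub-intervals of length $t_b=T_s/n$. Let
\[
p_i(t)=F(it_b-t)-F((i-1)t_b-t),\qquad P(t)=\sum_{i=1}^np_i(t)=F(T_s-t).
\]
Given $X=x$ and $T_x=t$, the counts $\bY=(Y_1,\dots,Y_n)$ are independent Poisson variables with means $xp_i(t)+\lambda_0$, where $\lambda_0\ge0$ accounts for noise molecules. We denote their law by $W_{x,t}$. The capacity $C$ is the supremum of $I(X,T_x;\bY)$ under \eqref{constr}. A dot denotes a derivative in $t$, and terms $0/0$ are omitted from sums.

We will use the standard duality bound: for every finite measure $Q$ on the outputs,
\begin{equation}\label{dual}
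I(X,T_x;\bY)\le\E\,\KL(W_{X,T_x}\|Q)+\log|Q|,
\end{equation}
with equality if $Q$ is proportional to the output law. We also need the following facts.

\begin{lemma}\label{lemL}
Let $r=f/F$.

(a) $1-F(u)\le\sqrt{c/u}$, and $u^{3/2}r(u)$ is nonincreasing.

(b) $\int f'^2/f=21/(2c^2)$, and $\int f'^4/f^3$ and $\int f''^2/f$ are finite.

(c) If $x\le x'$ and $t'\le t$, then $\KL(\mathrm{Poisson}(x)\|\mathrm{Poisson}(x'))\le2(\sqrt{x'}-\sqrt x)^2$ and
\[
\KL(W_{x,t}\|W_{x',t'})\le2(\sqrt{x'}-\sqrt x)^2+\frac{15}{2c^2}\,x(t-t')^2 .
\]
\end{lemma}
\begin{proof}
With $z=\sqrt{c/u}$ we have $F(u)=\Pr(|\xi|\ge z)$, so $1-F(u)\le z$. Also, $u^{3/2}r(u)$ is $\sqrt c/2$ times the Gaussian hazard rate at $z$, which increases with $z$. This proves (a).

If $U$ has density $f$, then $c/U$ is distributed as $\xi^2$. Now $f'/f=(z^4-3z^2)/(2c)$, and $f''/f$ is also a polynomial in $z$. Since $\E(\xi^4-3\xi^2)^2=42$, (b) follows.

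The scalar divergence in (c) is $x\log(x/x')-x+x'$. As a function of $\sqrt{x'}$, it vanishes with its derivative at $\sqrt x$, and its second derivative is $2+2x/x'\le4$. For the second inequality, apply data processing to the noiseless Poisson processes of all arrival times. With $\varepsilon=t-t'$, their divergence is the scalar one plus $x\,\E\log(f(U)/f(U+\varepsilon))$. We have $\E(\log f)'(U)=0$ and $(\log f)''(u)\ge-c/u^3$. By Taylor's formula the expectation is at most $\frac12\varepsilon^2\E[c/U^3]=15\varepsilon^2/(2c^2)$.
\end{proof}

\section{Lower Bounds on Channel Capacity}\label{sec:lower}
We give two lower bounds. Each is matched by an upper bound in Section \ref{sec:upper}.

\subsection{First lower bound}
This bound holds at every concentration, provided that
\begin{equation}\label{condA}
n\ge2,\qquad t_b\le\tau_x,\qquad c\le T_s .
\end{equation}
The last condition says that a molecule released at time $0$ arrives within the symbol period with probability at least $F(c)\approx0.32$. For real $k\ge1$, define
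\[
\nu=\frac{\tau_x}{\max\{c,t_b\}},\qquad \rho(k)=\Big(\frac{k^2c}{\sigma_x}\Big)^{1/5},\qquad
K(k)=\min\big\{m,\ 1+\nu\sqrt k,\ 1+\nu+\nu\rho(k)\big\}.
\]
Up to a constant factor, $K(k)$ is the number of release times that $k$ molecules can resolve. Note that $K(k)$ is nondecreasing and $K(k)/\sqrt k$ is nonincreasing. Put $L=\log K(1)$, $\Delta=(\cE-\log(1+L))^+$, and
\begin{equation}\label{R}
R=\log K(1+\cE)-e^{-\cE}L+\log\Big(1+\frac{\Delta}{\sqrt{1+\cE}}\Big).
\end{equation}

\begin{theorem}\label{th1}
There is an absolute constant $\kappa_1$ such that $C\ge R-\kappa_1$ whenever $\lambda_0=0$ and \eqref{condA} holds.
\end{theorem}
\begin{proof}
The receiver locates the release roughly from the first arrival. It then refines this estimate from the fraction of molecules that arrive late.

Group the sub-intervals into blocks $[(b-1)w,bw)$ of length $w=t_b\max\{1,\lfloor c/(2t_b)\rfloor\}$. By \eqref{condA},
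\[
\tfrac14\max\{c,t_b\}\le w\le\max\{c,t_b\},\qquad w\le T_s/2 .
\]
The transmitter uses only the first $b_0=\lfloor T_s/(2w)\rfloor$ blocks, and $T_s/4\le b_0w\le T_s/2$. For $t$ in block $b\le b_0$, put $u=bw-t\in(0,w]$, $g=T_s-bw\ge u$, and
\[
\psi(t)=\sqrt{1-F(u)/F(u+g)} .
\]
Thus $\psi^2$ is the probability that a received molecule arrives after the block of its release. By Lemma \ref{lemL}(a), $\psi\le(c/u)^{1/4}$ and
\[
\frac{d}{du}\frac{F(u)}{F(u+g)}=\frac{F(u)}{F(u+g)}\big(r(u)-r(u+g)\big)\ge(1-2^{-3/2})f(u).
\]
Hence $\psi$ is monotone on each block, and
\begin{equation}\label{slope}
|\dot\psi|\gtrsim c^{1/4}u^{-5/4}\qquad\text{for }c/8\le u\le w .
\end{equation}

\begin{lemma}\label{lemC}
For every $k\ge1$ there is a set $\mathcal S$ of release times in $[0,b_0w)$ with $K(k)\lesssim|\mathcal S|\le K(k)$ and the following property. In each block, only $O(1)$ elements of $\mathcal S$ have $\psi(t)$ in any given interval of length $1/\sqrt k$.
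\end{lemma}
\begin{proof}
Points can be discarded, so it suffices to achieve $|\mathcal S|\gtrsim K(k)$. Write $\rho=\rho(k)$.

\emph{Case 1: $\sigma_x\ge w/4$.} Take all release times in $[0,b_0w)$. There are at least $(m-1)/4$ of them, and at most four in each block.

\emph{Case 2: $\sigma_x<w/4$ and $\tau_x<w$.} Then $w>t_b$, so $c/4\le w\le c/2$ and $\nu=\tau_x/c$. At least $m/2$ release times lie in $[0,\tau_x/2]$, where $c/8\le u\le c/2$. Keep every $d$-th of them, with $d=\lceil c/(\sigma_x\sqrt k)\rceil$. By \eqref{slope}, their values of $\psi$ are separated by $\gtrsim1/\sqrt k$. Their number is at least $\max\{1,m/(2d)\}\gtrsim\min\{m,1+\nu\sqrt k\}$.

\emph{Case 3: $\sigma_x<w/4$ and $\tau_x\ge w$.} At least $\tau_x/(8w)\gtrsim1+\nu$ blocks lie in $[0,\min\{\tau_x,b_0w\}]$. Let $u_*$ be the point of $[\max\{c/4,4\sigma_x\},w]$ nearest to $\sigma_x\rho$. Each of these blocks has at least $u_*/(4\sigma_x)$ release times with $u_*/2\le u\le u_*$. Keep every $d$-th of them, with
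\[
d=\Big\lceil\Big(\frac{u_*}{\sigma_x\rho}\Big)^{5/4}\Big\rceil=\Big\lceil\frac{u_*^{5/4}}{\sigma_xc^{1/4}\sqrt k}\Big\rceil .
\]
Again \eqref{slope} gives a separation $\gtrsim1/\sqrt k$. Each block keeps at least $n_*=\max\{1,u_*/(4\sigma_xd)\}$ points. There are four possibilities.
\begin{itemize}
\item If $u_*=\sigma_x\rho$, then $d=1$ and $n_*\gtrsim1+\rho$.
\item If $u_*=4\sigma_x>\sigma_x\rho$, then $\rho<4$ and again $n_*\gtrsim1+\rho$.
\item If $u_*=c/4>\sigma_x\rho$, then $d\lesssim c/(\sigma_x\sqrt k)$ and $n_*\gtrsim\sqrt k$.
\item If $u_*=w<\sigma_x\rho$, then $d=1$ and the total number of points is $\gtrsim\tau_x/\sigma_x\ge m/2$.
\end{itemize}
In each case the total is $\gtrsim K(k)$.
\end{proof}

Apply the lemma with $k=1+\cE$. Let $T_x$ be uniform on $\mathcal S$. Let $X$ be independent of $T_x$ and uniform on $[x_0,\cE]$, where $x_0=\cE-\Delta/2\ge\cE/2$; if $\Delta=0$, then $X=\cE$. On $\mathcal S$ we have $P(t)\ge P_*:=F(T_s/2)\ge\erfc(1)$. Put $N=\sum_iY_i$. We bound the two terms of
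\[
I(X,T_x;\bY)=I(X;\bY|T_x)+I(T_x;\bY).
\]

\emph{Step 1) Concentration.} The estimate $N/P(T_x)$ of $X$ has mean square error at most $\cE/P_*$. For $\Delta>0$, the Gaussian entropy bound gives $I(X;\bY|T_x)\ge\log(\Delta/2)-\frac12\log(2\pi e\cE/P_*)$. Since mutual information is also nonnegative,
\begin{equation}\label{step1}
I(X;\bY|T_x)\ge\log\big(1+\Delta/\sqrt{1+\cE}\big)-O(1).
\end{equation}

\emph{Step 2) Release time when molecules arrive.} Condition on the input and on $N=l\ge1$. The counts are then obtained from $l$ independent arrival times with density $f(\cdot-T_x)/P(T_x)$ on $[0,T_s]$. Let $B$ be the block of $T_x$, let $\hat B$ be the block of the first arrival, and let $N'$ be the number of arrivals after time $Bw$. Define the integers
\[
Z_1=\hat B-B\ge0,\qquad Z_2=\big\lfloor\sqrt k\big(\psi(T_x)-\sqrt{N'/l}\big)\big\rfloor .
\]
For $z\ge2$ we have $\Pr(Z_1\ge z)\le(1-F((z-1)w))/P_*\lesssim z^{-1/2}$, so $\E\log(1+Z_1)=O(1)$. The count $N'$ is binomial with parameters $l$ and $\psi^2$. Hence $\E(\sqrt{N'/l}-\psi)^2\le\mathrm{Var}(N'/l)/\psi^2\le1/l$, and $\E|Z_2|\le1+\sqrt{k/l}$. These bounds remain true after averaging over the input given $N=l$.

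From $\bY$ and $Z_1$ one finds $B$ and $N'$. Then $Z_2$ confines $\psi(T_x)$ to an interval of length $1/\sqrt k$, which leaves $O(1)$ candidates for $T_x$. Every integer variable satisfies $H(Z)\le2\E\log(1+|Z|)+O(1)$, by comparison with the law proportional to $(1+|z|)^{-2}$. Therefore
\[
H(T_x|\bY,N=l)\le H(Z_1|N=l)+H(Z_2|N=l)+O(1)\lesssim1+\frac k{l+1}.
\]
Given the input, $N$ is Poisson with mean at least $x_0P_*$. Thus $\E[1/(N+1)]\le\min\{1,1/(x_0P_*)\}\lesssim1/k$, and
\begin{equation}\label{step2}
I(T_x;\bY)\ge\log K(k)-\Pr(N=0)\log|\mathcal S|-O(1).
\end{equation}

\emph{Step 3) Empty observations.} We have $\Pr(N=0)\le e^{-x_0P_*}$ and $\log|\mathcal S|\le L+\frac12\log k$. Clearly $e^{-x_0P_*}\log k=O(1)$. Moreover,
\[
(e^{-x_0P_*}-e^{-x_0})L\le x_0e^{-x_0P_*}(1-P_*)L\lesssim\sqrt{c/T_s}\,\log(1+T_s/c)=O(1).
\]
If $\Delta=0$, then $e^{-x_0}L=e^{-\cE}L$. If $\Delta>0$, then $x_0\ge\log(1+L)$ and $e^{-x_0}L\le1$. In both cases $\Pr(N=0)\log|\mathcal S|\le e^{-\cE}L+O(1)$. Adding \eqref{step1} and \eqref{step2} proves the theorem.
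\end{proof}

\subsection{Second lower bound}
The second bound has the exact constant term in the following \emph{high-concentration regime}. Fix $c>0$, $0<\tau_x<T_s$, $0<\alpha\le1$ and $\beta\ge0$. Let $M\to\infty$ with $E_m=\alpha M$. The parameters $m$, $n$ and $\lambda_0$ may vary with $M$ in any way, subject to
\begin{equation}\label{condB}
m\ge2,\qquad t_b<T_s-\tau_x,\qquad n\lambda_0\le\beta M .
\end{equation}
Here $\sigma_x=\tau_x/(m-1)$. Write the input as $\theta=(s,t)$ with $x=Ms^2$, and define $v(\theta)\in\mathbb R^n$ by
\[
v_i(\theta)=2\sqrt{s^2p_i(t)+\lambda_0/M}.
\]
Let $a_1(\theta)=\|\partial_sv\|$, and let $a_2(\theta)$ be the Euclidean length of the component of $\partial_tv$ orthogonal to $\partial_sv$. Then $Ma_2^2$ is the Fisher information about $t$ when the concentration is unknown. For $d>0$, let
\[
\Phi(d)=\E\log\sum_{l\in\mathbb Z}e^{ld\xi-l^2d^2/2}.
\]
This is the equivocation of an infinite uniform constellation of spacing $d$ in unit Gaussian noise. Define
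\begin{align}
\omega(\theta)&=\sqrt{\frac M{2\pi e}}\;a_1(\theta)\exp\Big(-\Phi\big(\sigma_x\sqrt M\,a_2(\theta)\big)\Big),\notag\\
\Omega(\mu)&=\sum_{j=0}^{m-1}\int_0^1\omega(s,t_j)e^{-\mu s^2}ds,\qquad
R^*=\min_{\mu\ge0}\{\alpha\mu+\log\Omega(\mu)\}.\label{Rstar}
\end{align}

\begin{theorem}\label{th2}
In the high-concentration regime, $C\ge R^*-o(1)$, uniformly over all $m,n,\lambda_0$ satisfying \eqref{condB}.
\end{theorem}
\begin{proof}
See Appendices A and B.
\end{proof}

\begin{remark}\label{remPhi}
Let $g_d$ be the density of $\xi$ modulo $d$. Completing the square gives $\Phi(d)=\log(\sqrt{2\pi e}/d)+\int_0^dg_d\log(d\,g_d)$. The integral is a divergence from the uniform law, so it is nonnegative. By Jensen's inequality it is at most $\log(d\int_0^dg_d^2)$. Parseval's identity then gives
\begin{equation}\label{Phi}
0\le\Phi(d)-\log\frac{\sqrt{2\pi e}}d\le\log\sum_{l\in\mathbb Z}e^{-4\pi^2l^2/d^2}.
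\end{equation}
Jensen's inequality and subadditivity of the square root also give $0\le\Phi(d)\le2\log\sum_le^{-l^2d^2/8}$, so $\Phi(\infty)=0$. Hence $e^{-\Phi(d)}/\min\{1,d\}$ extends to a positive continuous function on $[0,\infty]$. In particular, $\Phi$ is a uniformly continuous function of $\log d$.
\end{remark}

\section{Upper Bounds on Channel Capacity}\label{sec:upper}
We first bound the timing information carried by a given number of molecules. Continue the sub-intervals beyond $T_s$, so that $\mathbf p_t=(p_i(t))_{i\ge1}$ is a probability distribution.

\begin{lemma}\label{lemS}
Suppose $t_b\le\tau_x$. For every law of $T_x$ and every $l\ge1$, the mutual information between $T_x$ and $l$ independent samples from $\mathbf p_{T_x}$ is at most $\log K(l)+O(1)$.
\end{lemma}
\begin{proof}
Let $J(t)=\sum_{i\ge1}\dot p_i^2/p_i$. The Cauchy--Schwarz inequality on each sub-interval and Lemma \ref{lemL}(b) give $J\le21/(2c^2)$. Let $u$ be the distance from $t$ to the right end of its sub-interval. If $u\ge c$, then
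\[
J(t)\le\frac{f(u)^2}{F(u)}+\int_u^\infty\frac{f'^2}f\lesssim c^{1/2}u^{-5/2},
\]
because $|f'(z)/f(z)|\le3/(2z)$ for $z\ge c$. So for every $u$,
\begin{equation}\label{J}
\sqrt{J(t)}\lesssim\min\{1/c,\ c^{1/4}u^{-5/4}\}.
\end{equation}

The total variation distance between $\mathbf p_t^{\otimes l}$ and $\mathbf p_{t'}^{\otimes l}$ is at most $\sqrt l\,\|\sqrt{\mathbf p_t}-\sqrt{\mathbf p_{t'}}\|$. For $t<t'$, this is at most $\frac{\sqrt l}2\int_t^{t'}\sqrt J$. The measure
\[
Q=\mathbf p_{t_0}^{\otimes l}+\sum_{j=1}^{m-1}\big(\mathbf p_{t_j}^{\otimes l}-\mathbf p_{t_{j-1}}^{\otimes l}\big)^+
\]
is pointwise at least each $\mathbf p_{t_j}^{\otimes l}$. By duality, the information is at most $\log|Q|\le\log S(l)$, where
\[
S(l)=1+\sum_{j=1}^{m-1}\min\Big\{1,\frac{\sqrt l}2\int_{t_{j-1}}^{t_j}\sqrt J\Big\}\le m .
\]
It remains to show that $S(l)\lesssim K(l)$.

If $t_b\le c$, then $m-1=\nu c/\sigma_x$. So $S(l)-1\lesssim\nu\min\{\sqrt l,c/\sigma_x\}$, and this minimum is at most $(\sqrt l)^{4/5}(c/\sigma_x)^{1/5}=\rho(l)$.

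If $t_b>c$, then $\nu\ge1$, and at most $2\nu$ sub-intervals cover the release window. By \eqref{J}, the integral of $\sqrt J$ over each of them is $O(1)$. Hence $S(l)-1\lesssim\nu\sqrt l$. Next put $u_*=\sigma_x\rho(l)$. In each sub-interval, the part with $u\le u_*$ meets at most $\rho(l)+2$ of the intervals $(t_{j-1},t_j)$. We bound the corresponding terms by one. By \eqref{J}, the other terms sum to $\lesssim\nu\sqrt l\,(c/u_*)^{1/4}=\nu\rho(l)$. Thus $S(l)-1\lesssim\nu(1+\rho(l))$.
\end{proof}

Varying the concentration conveys information, but it also makes an empty observation more likely. The next lemma balances these two effects.

\begin{lemma}\label{lemN}
Let $X\ge0$ with $\E X\le\cE$, and let $N$ be Poisson with mean $X$. For any $L\ge0$ and $\Delta=(\cE-\log(1+L))^+$,
\[
I(X;N)-L\Pr(N=0)\le\log\Big(1+\frac\Delta{\sqrt{1+\cE}}\Big)-e^{-\cE}L+O(1).
\]
\end{lemma}
\begin{proof}
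Put $A=\E(\cE-X)^+\le\cE$ and $Z=\lceil\sqrt X-\sqrt\cE\rceil$. Since $\E|X-\cE|\le2A$, we have $\E|Z|\le1+2A/\sqrt\cE$. Duality with the Poisson law of mean $(\sqrt\cE+Z)^2$ and Lemma \ref{lemL}(c) give $I(X;N|Z)\le2$. The geometric maximum entropy bound gives $H(Z)\le\log(1+\E|Z|)+O(1)$. Note that $A/\sqrt\cE\le1$ when $\cE\le1$. Therefore, with $z=(A-\Delta)^+$,
\[
I(X;N)\le\log\Big(1+\frac A{\sqrt{1+\cE}}\Big)+O(1)\le\log\Big(1+\frac\Delta{\sqrt{1+\cE}}\Big)+z+O(1).
\]
The function $\eta(y)=e^y-1-y$ is convex, and $\eta(y)\ge\eta(y^+)\ge0$. Hence
\[
\Pr(N=0)=e^{-\cE}\,\E[1+(\cE-X)+\eta(\cE-X)]\ge e^{-\cE}(1+\eta(A)).
\]
It remains to bound $z-Le^{-\cE}\eta(A)$ from above when $z>0$. If $L\le1$, then $z\le\cE-\Delta\le\log2$. If $L>1$, then $Le^{-\cE}\ge\frac12e^{-\Delta}$ and $\eta(A)=\eta(z+\Delta)\ge e^\Delta\eta(z)$. The difference is then at most $z-\eta(z)/2$, which is bounded above.
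\end{proof}

\begin{theorem}\label{th3}
There is an absolute constant $\kappa_2$ such that $C\le R+\kappa_2$ whenever $t_b\le\tau_x$, for every $\lambda_0\ge0$. Consequently, if $\lambda_0=0$ and \eqref{condA} holds, then
\[
R-\kappa_1\le C\le R+\kappa_2 .
\]
\end{theorem}
\begin{proof}
Remove the noise molecules and give the receiver the counts of all sub-intervals $i\ge1$. This cannot reduce the mutual information. The total count $N$ is now Poisson with mean $X$, whatever the release time. Given the input and $N=l$, the counts are the histogram of $l$ independent samples from $\mathbf p_{T_x}$. By the chain rule and Lemma \ref{lemS},
\[
I(X,T_x;\bY)\le I(X;N)+\sum_{l\ge1}\Pr(N=l)\log K(l)+O(1).
\]
With $k=1+\cE$ we have $K(l)\le K(k)\sqrt{1+l/k}$ and $\log K(k)\ge L$. By Jensen's inequality, the sum is at most $\log K(k)-L\Pr(N=0)+\frac12\log2$. Lemma \ref{lemN} completes the proof.
\end{proof}

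\begin{remark}
Using only $J\le21/(2c^2)$ in $S(l)$, and then Jensen's inequality, the same proof gives a bound with explicit constants for all parameters:
\[
C\le C_{\rm P}+\log\min\big\{m,\ 1+1.63\,\tau_x\sqrt\cE/c\big\}.
\]
Here $C_{\rm P}$ is the capacity of the scalar channel $X\mapsto\mathrm{Poisson}(X)$ under \eqref{constr}.
\end{remark}

\begin{theorem}\label{th4}
In the high-concentration regime, $C\le R^*+o(1)$. Consequently $C=R^*+o(1)$, uniformly over all $m,n,\lambda_0$ satisfying \eqref{condB}.
\end{theorem}
\begin{proof}
See Appendices A and B.
\end{proof}

\section{Evaluation of the Bounds}\label{sec:cases}
We first consider the dependence on the concentration.

\begin{corollary}\label{cor1}
Let $\lambda_0=0$, assume \eqref{condA}, and let $\cE\ge1+2\log(1+L)$. Then $C=\frac12\log\cE+\log K(\cE)+O(1)$. If also $\sigma_x\le c\le t_b$, put $\cE_1=(c/\sigma_x)^2$ and $\cE_2=\cE_1(t_b/c)^{5/2}$. Then, to within an absolute constant,
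\[
C=\begin{cases}
\log\cE+\log(\tau_x/t_b),&\cE\le\cE_1,\\[2pt]
\frac9{10}\log\cE+\log(\tau_x/t_b)+\frac15\log(c/\sigma_x),&\cE_1\le\cE\le\cE_2,\\[2pt]
\frac12\log\cE+\log m,&\cE\ge\cE_2 .
\end{cases}
\]
\end{corollary}
\begin{proof}
In \eqref{R} we have $\cE/2\le\Delta\le\cE$, $e^{-\cE}L\le1$ and $K(\cE)\le K(1+\cE)\le\sqrt2K(\cE)$. If $\sigma_x\le c\le t_b$, then $K(\cE)$ is within a constant factor of $(\tau_x/t_b)\min\{\sqrt\cE,\rho(\cE),t_b/\sigma_x\}$. The minimizing term changes at $\cE_1$ and at $\cE_2$.
\end{proof}

In the middle range, the release times near the end of a sub-interval are individually resolved, and the others are not. The length of the resolved part grows as $\cE^{2/5}$. For $t_b=100c$, the ratio $\cE_2/\cE_1$ is $10^5$.

Next we consider the dependence on the number of release times.

\begin{corollary}\label{cor2}
The following hold in the high-concentration regime, under \eqref{condB}.

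(a) If $\lambda_0=0$ and $m=o(\sqrt M)$, then
\[
C=\frac12\log\frac{2M}{\pi e}+\log\sum_{j=0}^{m-1}\sqrt{P(t_j)}+\min_{\mu\ge0}\Big\{\alpha\mu+\log\int_0^1e^{-\mu s^2}ds\Big\}+o(1).
\]

(b) If $\lambda_0=0$ and $m/\sqrt M\to\infty$, then
\[
C=\log\frac M{2\pi e}+\log\int_0^{\tau_x}\Big(P\sum_{i=1}^n\frac{\dot p_i^2}{p_i}-\dot P^2\Big)^{1/2}dt+\min_{\mu\ge0}\Big\{\alpha\mu+\log\int_0^1e^{-\mu z}dz\Big\}+o(1).
\]

(c) If $m\ge1+\tau_x\sqrt M/c$, then replacing $m$ by any other number of release times in the same window increases the capacity by at most $0.046+o(1)$ nats.
\end{corollary}
\begin{proof}
Appendix A shows that the minimizing $\mu$ is bounded and that $a_1\le2$ and $a_2^2\le21/(2c^2)$. It also shows that, away from $s=0$, both $a_1$ and $a_2$ are uniformly Lipschitz and bounded below.

In (a) we have $a_1=2\sqrt{P(t)}$, and the $\Phi$ term tends to zero uniformly away from $s=0$.

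In (b), \eqref{Phi} and a Riemann sum in $t$ give $\Omega=(1+o(1))\Omega_\infty$, where
\[
\Omega_\infty(\mu)=\frac M{2\pi e}\int_0^{\tau_x}\!\!\int_0^1a_1a_2\,e^{-\mu s^2}ds\,dt .
\]
For $\lambda_0=0$ we have $a_1a_2=2s(P\sum_i\dot p_i^2/p_i-\dot P^2)^{1/2}$, which gives the formula.

In (c), subdividing a grid cannot reduce the capacity, so it suffices to compare with numbers $m'\ge m$. For all of these, and for $m$ itself, the argument $d$ of $\Phi$ satisfies $d^2\le21/2$. The right side of \eqref{Phi} is then at most $\log\sum_le^{-8\pi^2l^2/21}<0.046$. So $\log(\Omega/\Omega_\infty)$ lies between $-0.046-o(1)$ and $o(1)$, and $\Omega_\infty$ does not depend on $m'$.
\end{proof}

By (a) and (b), the loss from using $m=o(\sqrt M)$ release times is unbounded. Thus $\sqrt M$ is the order of the saturation point. The threshold in (c) grows as $c$ decreases, in line with the numerical observation in \cite{jtac}.

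Finally, we compare with the bounds of \cite{jtac}. Let $\lambda_0=0$ and $N=\sum_iY_i$. The three lower bounds there are estimates of
\[
\max_iI(X,T_x;Y_i),\qquad I(X;N)+\max_iI(T_x;Y_i|X),\qquad I(X;N)+\max_iI(T_x;Y_i-Y_{i-1}|X).
\]
By Lemma \ref{lemN} with $L=0$, a single count carries at most $\frac12\log(1+\cE)+O(1)$ nats. The counts $Y_i$ and $Y_{i-1}$ are independent given the input. Hence, for every input law, all three quantities are at most $\frac32\log(1+\cE)+O(1)$. In contrast,
\[
R\ge(1-e^{-\cE})\log\min\{m,1+\nu\},
\]
which is unbounded at any fixed $\cE$. So Theorem \ref{th1} exceeds all three rates by an arbitrarily large amount when $m$ and $\nu$ are large. Under its hypotheses, Theorem \ref{th3} shows that no valid lower bound exceeds it by more than a constant.

The upper bound of \cite{jtac} is infinite for $\lambda_0=0$. For fixed $\lambda_0>0$ and $\alpha\le1/2$ it has order $M\log M$. Our upper bounds are logarithmic in $M$.

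\begin{remark}
We compare with the mutual informations because the closed form in \cite[Theorem 1]{jtac}, as printed in the arXiv version, cannot hold for all parameters. It contains the term $\log\sum_j1/p_i(t_j)$, and its other terms involve the $p_i(t_j)$ only through their maximum over $j$. For $m=2$, $i=1$ and $\sigma_x\uparrow t_b$ it tends to infinity, whereas $C\le C_{\rm P}+\log2$. Our proofs use no result of \cite{jtac}.
\end{remark}

\section{Conclusion}\label{sec:concl}
We determined the capacity of the Poisson JTAC channel to within an absolute constant under \eqref{condA} with $\lambda_0=0$. We also determined it to within $o(1)$ at high concentration under \eqref{condB}. The first result reveals an intermediate pre-log of $9/10$. The second describes the whole passage from discrete to continuous release times.

The constants $\kappa_1$ and $\kappa_2$ were not evaluated or optimized, so the first pair of bounds does not replace numerical computation for small systems. A constant-gap formula with noise molecules or with $c>T_s$, and the treatment of intersymbol interference, remain open.

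\appendices
\section{An Output Measure for Theorems \ref{th2} and \ref{th4}}
We construct a measure from which the divergence of $W_\theta$ is nearly $\mu s^2$ at every input away from the boundary.

Fix small $\epsilon,\delta>0$. In both appendices, the constants in $O(\cdot)$ and $\lesssim$ depend only on $c,\tau_x,T_s,\alpha,\beta$. The letter $\kappa$ denotes positive constants that may also depend on $\epsilon$. Terms $o(1)$ refer to $M\to\infty$ with $\epsilon,\delta$ fixed, and are uniform under \eqref{condB}. We use that independent Poisson vectors with means $\lambda_i$ and $\lambda_i'$ have laws satisfying
\begin{equation}\label{bhat}
\sum_y\sqrt{W(y)W'(y)}=\exp\Big(-\tfrac12\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)^2\Big).
\end{equation}
For $W_\theta$ the means are $\lambda_i=Mv_i^2/4$.

\emph{Step 1) Uniform regularity.} Put $\ell_i=v_i^2/4=s^2p_i+\lambda_0/M$. H\"older's inequality on each sub-interval bounds $\sum_i\dot p_i^2/p_i$, $\sum_i\dot p_i^4/p_i^3$ and $\sum_i\ddot p_i^2/p_i$ by the three integrals in Lemma \ref{lemL}(b). Since $\ell_i\ge s^2p_i$, we obtain $a_1\le2$ and $a_2^2\le\|\partial_tv\|^2\le21/(2c^2)$.

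On the rectangle $\mathcal R=[\epsilon/2,1]\times[0,\tau_x]$, the Jacobian $Dv$ and the map $v$ satisfy
\begin{align}
&\sum_i|\nabla v_i|^4/v_i^2\le\kappa,\qquad\|Dv(\theta)-Dv(\theta')\|\le\kappa|\theta-\theta'|,\label{reg1}\\
&|\theta-\theta'|\le\kappa\|v(\theta)-v(\theta')\|.\label{reg2}
\end{align}
To see \eqref{reg1}, note that $|\nabla v_i|^4/v_i^2=|\nabla\ell_i|^4/(4\ell_i^3)$ and $|\nabla^2v_i|^2\lesssim|\nabla^2\ell_i|^2/\ell_i+|\nabla\ell_i|^4/\ell_i^3$. Here $|\nabla\ell_i|\lesssim p_i+|\dot p_i|$, $|\nabla^2\ell_i|\lesssim p_i+|\dot p_i|+|\ddot p_i|$ and $\ell_i\ge\epsilon^2p_i/4$. So both expressions have bounded sums over $i$. If $\lambda_0=0$, then $v_i$ vanishes for $t\ge it_b$. The first bound shows that $\nabla v_i$ is continuous across $t=it_b$, so the bound on the second derivatives can still be integrated along segments.

For \eqref{reg2}, choose an endpoint $t_*$ of a sub-interval in $(\tau_x,T_s)$, at a distance $\gtrsim1$ from both $\tau_x$ and $T_s$. For large $n$ there is one in the middle third. For the finitely many other $n$ allowed by \eqref{condB}, take $t_*=T_s-t_b$. Since $\sum_i\ell_i\le1+\beta$, the Cauchy--Schwarz inequality gives
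\[
\sum_i|\ell_i(\theta)-\ell_i(\theta')|\le\sqrt{1+\beta}\,\|v(\theta)-v(\theta')\|.
\]
The same bound therefore holds for the changes of $s^2F(t_*-t)$ and $s^2F(T_s-t)$, which are partial sums of the $\ell_i$ up to constants. Both quantities are bounded below on $\mathcal R$. The logarithm of their ratio depends only on $t$. Its derivative $r(T_s-t)-r(t_*-t)$ is negative and bounded away from zero, by Lemma \ref{lemL}(a). This bounds $|t-t'|$, and then $|s-s'|$, as in \eqref{reg2}.

By \eqref{reg1} and \eqref{reg2}, $a_1$ and $a_2$ are bounded below and Lipschitz on $\mathcal R$, uniformly in all the varying parameters. By Remark \ref{remPhi}, the functions $\log\omega$ are then uniformly equicontinuous on $\mathcal R$. Put $V=\sqrt M\min\{m,\sqrt M\}$. Since $\tau_x\le m\sigma_x\le2\tau_x$, the same remark gives
\begin{equation}\label{size}
\omega\lesssim V/m\ \text{ for all }s,\qquad\omega\gtrsim V/m\ \text{ for }s^2\ge\alpha/4 .
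\end{equation}

\emph{Step 2) A lattice of inputs.} Let $q=\lceil\delta/(\sigma_x\sqrt M)\rceil$ and $\gamma=q\sigma_x\sqrt M$. Then $\gamma\ge\delta$, and $\gamma<2\delta$ if $q>1$. Let $\Gamma$ be the set of points of $M^{-1/2}(\delta\mathbb Z\times\gamma\mathbb Z)$ in $\mathcal R$. These are valid inputs, which use every $q$-th release time. Define
\[
\pi_\mu(\theta)=\frac{\delta q}{\sqrt M}\,\omega(\theta)e^{-\mu s^2}\quad(\theta\in\mathcal R),\qquad Q_\mu=\sum_{\theta\in\Gamma}\pi_\mu(\theta)W_\theta .
\]
Call an input $(s,t_j)$ \emph{interior} if $\epsilon\le s\le1-\epsilon$ and $\lfloor\epsilon m\rfloor\le j\le m-1-\lfloor\epsilon m\rfloor$. Let $\Omega_0(\mu)$ be the sum of $\pi_\mu$ over the interior points of $\Gamma$.

By \eqref{size}, for large $M$ both $\Omega(\mu)$ and $\Omega_0(\mu)$ are $\lesssim V$. Restricting to $\alpha/4\le s^2\le\alpha/2$ shows that both are $\gtrsim Ve^{-\alpha\mu/2}$. Hence $\alpha\mu+\log\Omega(\mu)$ and $\alpha\mu+\log\Omega_0(\mu)$ attain their minima in an interval $[0,\mu_0]$ with $\mu_0=O(1)$.

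For $\mu\le\mu_0$, the quantities $|Q_\mu|$ and $\Omega_0(\mu)$ are Riemann sums for parts of $\Omega(\mu)$. Each cell consists of an interval of length $\delta/\sqrt M$ in $s$ and $q$ consecutive release times, so its diameter is $O(M^{-1/2})$. By \eqref{size}, the omitted boundary parts contribute $O(\epsilon V)$. Equicontinuity of $\log\omega$ therefore gives
\begin{equation}\label{riem}
|Q_\mu|=\Omega(\mu)\big(1+O(\epsilon)+o(1)\big),\qquad\Omega_0(\mu)=\Omega(\mu)\big(1+O(\epsilon)+o(1)\big).
\end{equation}

\emph{Step 3) The divergence at interior inputs.}
\begin{lemma}\label{lemK}
Uniformly over all interior inputs $\theta=(s,t)$, on the lattice or not, and over $0\le\mu\le\mu_0$,
\[
\big|\KL(W_\theta\|Q_\mu)-\mu s^2\big|\le O(\delta)+o(1).
\]
\end{lemma}
\begin{proof}
Take any sequence of parameters and interior inputs with $M\to\infty$. It suffices to prove the estimate along a subsequence. We may thus assume the following.
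\begin{itemize}
\item The Gram matrix of $(\partial_sv,\partial_tv)$ at $\theta$ converges to a matrix $G$, which is positive definite by \eqref{reg2}.
\item $\gamma$ converges in $[\delta,\infty]$, and either $q=1$ throughout or $q>1$ throughout.
\item $\sqrt M(\theta_0-\theta)$ converges to some $h^0\in[-\delta,0]^2$, where $\theta_0$ is obtained by rounding both coordinates of $\theta$ down to the lattice. If $q=1$, then $h^0_2=0$.
\end{itemize}
In limiting expressions, $\gamma,a_1,a_2$ denote the limits. Expectations are taken under $W_\theta$. We have
\begin{equation}\label{DZ}
\KL(W_\theta\|Q_\mu)=-\log\pi_\mu(\theta)-\E\log Z,\qquad
Z=\sum_{\theta'\in\Gamma}\frac{\pi_\mu(\theta')}{\pi_\mu(\theta)}\,\frac{W_{\theta'}(\bY)}{W_\theta(\bY)} .
\end{equation}
Write $\theta'=\theta+h/\sqrt M$. By Step 1, the ratios of weights are at most $\kappa$, and they tend to one for bounded $h$.

\emph{Nearby points.} Let $\mathcal G=\{i:v_i>0,\ |\nabla v_i|\le M^{1/4}v_i\}$, evaluated at $\theta$. By \eqref{reg1}, $\sum_{i\notin\mathcal G}|\nabla v_i|^2\le\kappa M^{-1/2}$. For bounded $h$, put $e_i=h\cdot\nabla v_i/(\sqrt Mv_i)$ for $i\in\mathcal G$, and $e_i=0$ otherwise. Then $|e_i|\le|h|M^{-1/4}$ and $4\sum_i\lambda_ie_i^2=h^TGh+o(1)$.

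Let $\tilde W$ be the product Poisson law with means $\lambda_i(1+e_i)^2$. By \eqref{reg1}, the vectors of square roots of the means of $\tilde W$ and $W_{\theta'}$ are at distance $o(1)$. By \eqref{bhat}, $\|\tilde W-W_{\theta'}\|_1\to0$. So the two likelihood ratios with respect to $W_\theta$ differ by a term that tends to zero in probability. Expanding the logarithm gives
\[
\log\frac{\tilde W(\bY)}{W_\theta(\bY)}=\sum_i\big(2Y_i\log(1+e_i)-\lambda_i(2e_i+e_i^2)\big)=h\cdot\zeta_M-\tfrac12h^TGh+o_P(1),
\]
where
\[
\zeta_M=\sum_{i\in\mathcal G}\frac{2\nabla v_i}{\sqrt Mv_i}(Y_i-\lambda_i).
\]
The covariance of $\zeta_M$ tends to $G$. Its coefficients are at most $2M^{-1/4}$, so its cumulants of order three and higher tend to zero. Hence $\zeta_M$ converges in law to $\zeta\sim\mathcal N(0,G)$.

\emph{Distant points.} By \eqref{bhat} and \eqref{reg2}, $\E\sqrt{W_{\theta'}/W_\theta}\le e^{-|h|^2/\kappa}$. The points $h$ lie on a shifted lattice whose two spacings are at least $\delta$. By subadditivity of the square root, $\E\sqrt Z$ stays bounded. For the same reason, the part of $Z$ with $|h|>r_0$ tends to zero in probability as $r_0\to\infty$, uniformly in $M$. Consequently $Z$ converges in law to
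\[
Z_\infty=\sum_{h\in h^0+\delta\mathbb Z\times\gamma\mathbb Z}\exp\big(h\cdot\zeta-\tfrac12h^TGh\big),
\]
where $\gamma\mathbb Z$ means $\{0\}$ if $\gamma=\infty$. Every term of this sum does occur in the limit, because $\theta$ is interior. Indeed, $s$ is at least $\epsilon/2$ from the sides of $\mathcal R$. If $\gamma<\infty$, then $m\to\infty$, and $t$ is eventually at least $\epsilon\tau_x/2$ from $0$ and $\tau_x$. The bound on $\E\sqrt Z$ makes $(\log Z)^+$ uniformly integrable, so $\E(\log Z)^+\to\E(\log Z_\infty)^+$.

\emph{The negative part.} Let $\theta'\in\Gamma$ be obtained by rounding $s$ up and $t$ down. Each coordinate moves by at most $\delta/\sqrt M$, so $\KL(W_\theta\|W_{\theta'})=O(\delta^2)$ by Lemma \ref{lemL}(c). Keep only this term of $Z$. Using $\log z\le z-1$ and Pinsker's inequality,
\[
\E(-\log Z)^+\le\E\Big(\log\frac{W_\theta}{W_{\theta'}}\Big)^++o(1)\le\KL(W_\theta\|W_{\theta'})+\|W_\theta-W_{\theta'}\|_1+o(1)=O(\delta)+o(1).
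\]

\emph{The limit.} There are a number $a_3$ and independent standard Gaussians $\xi_1,\xi_2$ such that, with $z_1=a_1h_1+a_3h_2$ and $z_2=a_2h_2$,
\[
h\cdot\zeta-\tfrac12h^TGh=(z_1\xi_1-z_1^2/2)+(z_2\xi_2-z_2^2/2).
\]
A Riemann sum over $\mathbb R$ with step $d$ differs from the integral by at most $d/2$ times the total variation of the integrand. Thus, for every real $z$,
\begin{equation}\label{saw}
\Big|d\sum_{l\in\mathbb Z}e^{-(z+ld)^2/2}-\sqrt{2\pi}\Big|\le d .
\end{equation}
Summing over $h_1$ first, we obtain
\[
Z_\infty=(1+O(\delta))\,\frac{\sqrt{2\pi}}{\delta a_1}\,e^{\xi_1^2/2}\sum_{h_2\in h_2^0+\gamma\mathbb Z}e^{z_2\xi_2-z_2^2/2}.
\]
If $q=1$, then $h_2^0=0$. If $q>1$, then $\gamma\le2\delta$, and by \eqref{saw} replacing $h_2^0$ by $0$ changes the last sum by a factor $1+O(\delta)$. For small $\delta$ it follows that $Z_\infty\ge1$ and
\[
\E\log Z_\infty=\log\frac{\sqrt{2\pi e}}{\delta a_1}+\Phi(\gamma a_2)+O(\delta).
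\]
Now return to the values of $\gamma,a_1,a_2$ along the sequence, and insert the definition of $\pi_\mu$ in \eqref{DZ}. This gives
\[
\KL(W_\theta\|Q_\mu)-\mu s^2=\Phi(\gamma a_2/q)-\Phi(\gamma a_2)-\log q+O(\delta)+o(1).
\]
The first three terms on the right cancel if $q=1$. If $q>1$, then $\gamma a_2=O(\delta)$, and they sum to $O(\delta)$ by \eqref{Phi}.
\end{proof}

\section{Proof of Theorems \ref{th2} and \ref{th4}}
\emph{Lower bound.} Let $\mu\in[0,\mu_0]$ minimize $\alpha\mu+\log\Omega_0(\mu)$ over $\mu\ge0$. Give each interior point $\theta$ of $\Gamma$ the probability $\pi_\mu(\theta)/\Omega_0(\mu)$. The derivative of the minimized function is $\alpha-\E s^2$. Hence $\E s^2\le\alpha$, with equality if $\mu>0$. So this input satisfies \eqref{constr}, and $\mu\E s^2=\alpha\mu$.

The output law is $Q'/\Omega_0(\mu)$ for a measure $Q'\le Q_\mu$. The equality case of \eqref{dual}, Lemma \ref{lemK} and \eqref{riem} give
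\begin{align*}
C&\ge\E\,\KL(W_\theta\|Q_\mu)+\log\Omega_0(\mu)\\
&\ge\alpha\mu+\log\Omega(\mu)-O(\epsilon+\delta)-o(1)\ \ge\ R^*-O(\epsilon+\delta)-o(1).
\end{align*}

\emph{Upper bound.} Let $\mu\in[0,\mu_0]$ attain the minimum in \eqref{Rstar}. For each input $\theta=(s,t_j)$ that is not interior, define $\hat\theta$ as follows. Round $s$ up to a multiple of $1/\sqrt M$, and round $j$ down to a multiple of $\lceil1/(\sigma_x\sqrt M)\rceil$. The law $W_{\hat\theta}$ is defined even if the rounded value of $s$ exceeds one. The time moves by less than $1/\sqrt M$, so Lemma \ref{lemL}(c) gives
\[
\KL(W_\theta\|W_{\hat\theta})\le D_0:=2+\frac{15}{2c^2}.
\]

We count the rounded points for large $M$. In total there are $O(\sqrt M)$ rounded values of $s$ and $O(\min\{m,\sqrt M\})$ rounded indices. The values $s\notin[\epsilon,1-\epsilon]$ produce $O(\epsilon\sqrt M)$ of the former. The $2\lfloor\epsilon m\rfloor$ extreme indices produce $O(\epsilon\min\{m,\sqrt M\})$ of the latter. So there are $O(\epsilon V)$ distinct points $\hat\theta$. Summing over these points, put
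\[
Q=Q_\mu+e^{D_0}\sum_{\hat\theta}W_{\hat\theta}.
\]
Since $\Omega(\mu)\gtrsim V$, \eqref{riem} gives $|Q|\le\Omega(\mu)(1+O(\epsilon)+o(1))$.

At an input that is not interior, $\KL(W_\theta\|Q)\le0\le\mu s^2$. At an interior input, Lemma \ref{lemK} gives $\KL(W_\theta\|Q)\le\mu s^2+O(\delta)+o(1)$. Every admissible input law has $\E s^2\le\alpha$. So \eqref{dual} yields
\[
C\le\alpha\mu+\log\Omega(\mu)+O(\epsilon+\delta)+o(1)=R^*+O(\epsilon+\delta)+o(1).
\]
Neither $C$ nor $R^*$ depends on $\epsilon$ or $\delta$. Letting first $M\to\infty$ and then $\epsilon,\delta\to0$ proves both theorems.\hfill$\square$

\end{document}
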